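# The Minimax Sample Complexity of Agnostic Policy Learning with Hybrid Resets

Claude

*Autonomous unpublished manuscript*

**Abstract.** With hybrid resets, a learner can start episodes from an exploratory distribution and can return to any state it has seen. This access is known to make agnostic policy learning tractable in Block MDPs, but the known bound scales as $\varepsilon^{-18}$. We find the optimal rate. Suppose that the $Q$-functions of the policy class $\Pi$ span an unknown space of dimension at most $D$ in each layer, as they do in a Block MDP with $D$ latent states per layer. Suppose also that the resets cover one comparator policy with coefficient $C$. Then $\widetilde O\big(CDAH^2(\log|\Pi|+D^2AH^2)/\varepsilon^2\big)$ samples suffice, and $\widetilde\Omega\big(CDAH^2\log|\Pi|/\varepsilon^2\big)$ are necessary. For large policy classes the two bounds match in all six parameters, up to logarithmic factors. Without a bound on $D$, exponentially many samples can be necessary even when the resets cover every policy with coefficient 3.

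## 1 Introduction

Agnostic policy learning asks for a policy nearly as good as the best member of a class $\Pi$, with no model of the dynamics or the value functions. Its difficulty depends on how the environment can be accessed. The thesis of Li [Li25], drawing on [KLS25], shows that $2^{\Omega(H)}$ samples can be necessary with a local simulator alone, or with exploratory resets alone. Its Theorem 8.1 shows that the two together, called *hybrid resets*, suffice in Block MDPs. With $S$ latent states and a reset distribution of pushforward concentrability $C_{\mathsf{push}}$, its algorithm PLHR uses

$$
\frac{C_{\mathsf{push}}^4S^{24}A^{30}H^{39}}{\varepsilon^{18}}\cdot\mathrm{polylog}\big(C_{\mathsf{push}},S,A,H,|\Pi|,\varepsilon^{-1},\delta^{-1}\big)\quad\text{samples.}\tag{1}
$$

This proves tractability and leaves the quantitative question open:

*How many samples does policy learning with hybrid resets require?*

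We answer it in terms of the *value rank* $D$, which is at most $S$ in a Block MDP.

1. **Upper bound.** Theorem 1 replaces (1) by a bound with leading term $CDAH^2\log|\Pi|/\varepsilon^2$, under weaker assumptions.
2. **Matching lower bound.** Theorem 2 shows that this whole product is necessary, up to logarithmic factors.
3. **Coverage alone is insufficient.** Theorem 3 rules out the most general extension proposed in [Li25, Section 8.4], namely sample-efficient learning in arbitrary MDPs under concentrability.

Section 2 gives the setup and Section 3 states the results. Sections 4 and 5 present the algorithm and the hard instances, and Section 6 poses an open problem. Proofs are deferred to Section 7, and earlier work is discussed in Section 8.

## 2 Background and Problem Setup

**MDP notation.** An MDP has horizon $H$, layered state space $\mathcal X=\mathcal X_1\sqcup\dots\sqcup\mathcal X_H$, action set $\mathcal A$ of size $A$, transition kernel $P$ and initial distribution $d_1$. Rewards are nonnegative and sum to at most 1 along every partial trajectory. We write $V^\pi(x)$ and $Q^\pi(x,a)$ for the value functions, $V^\pi=\mathbb E_{x\sim d_1}V^\pi(x)$, and $d_h^\pi$ for the law of $x_h$ under $\pi$. The learner knows a finite class $\Pi$ of Markov policies, which may be stochastic. A policy is *$\varepsilon$-optimal* if its value is at least $\max_{\pi\in\Pi}V^\pi-\varepsilon$. The norm of $L_2(\nu)$ is written $\|\cdot\|_\nu$.

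**Hybrid resets.** The learner can sample from $d_1$ and from reset distributions $\mu_h\in\Delta(\mathcal X_h)$. One *sample* is a partial trajectory that starts from such a draw or from any previously seen state.

**Definition 1 (Coverage).** A policy $\pi$ is *$C$-covered* if $d_h^\pi\le C\mu_h$ for every $h$.

Pushforward concentrability requires $P(\cdot\mid x,a)\le C_{\mathsf{push}}\,\mu_{h+1}$ for all $x\in\mathcal X_h$ and $a$. It makes every policy $C_{\mathsf{push}}$-covered, since the learner may take $\mu_1=d_1$.

**Definition 2 (Value rank).** The *value rank* of an MDP with respect to $\Pi$ is

$$
\max_{h\in[H]}\ \dim\operatorname{span}\big\{Q^\pi(\cdot,a):\mathcal X_h\to[0,1]\ \big|\ \pi\in\Pi,\ a\in\mathcal A\big\}.
$$

The learner knows an upper bound $D$ on the value rank, but is given no features.

In a Block MDP, the law of the reward and next state depends on $x$ only through its latent state. The same is then true of $Q^\pi(x,a)$, so the value rank is at most the largest number of latent states in a layer. In a low-rank MDP we have $P(\cdot\mid x,a)=\sum_{i=1}^k\phi_i(x,a)\psi_i(\cdot)$. Then $Q^\pi(\cdot,a)$ is a combination of the mean reward and the $\phi_i(\cdot,a)$, so the value rank is at most $(k+1)A$.

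## 3 Overview

The notation $\widetilde O$ hides factors polylogarithmic in $C,D,A,H,1/\varepsilon,1/\delta$ and $\log|\Pi|$.

**Theorem 1 (Upper bound).** *Suppose the value rank is at most $D$, and let $\pi^\star\in\Pi$ be any $C$-covered policy. Given $C$, $D$ and $\varepsilon,\delta\in(0,1)$, Algorithm 1 run with accuracy $\varepsilon/6$ returns $\widehat\pi\in\Pi$ such that $V^{\widehat\pi}\ge V^{\pi^\star}-\varepsilon$ with probability at least $1-\delta$. It uses*

$$
\widetilde O\left(\frac{CDAH^2}{\varepsilon^2}\Big(\log|\Pi|+D^2AH^2\Big)\right)\quad\text{samples from hybrid resets.}
$$

Both lower bounds allow randomized algorithms whose output lies outside $\Pi$.

**Theorem 2 (Matching lower bound).** *There are absolute constants $c_0,c_1>0$ for which the following holds. Let $C\ge8$, $D\ge4$, $A\ge2$, $H\ge4\log_2(CD)$, $\varepsilon\le1/16$ and $n\ge c_1\big(H\log A+\log(CD/\varepsilon)\big)$. In each case below there is a class with $\log|\Pi|\le n$ and a family of instances such that any algorithm that is $\varepsilon$-optimal with probability at least $3/4$ on every instance needs the stated number of samples.*

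*(a) The value rank is at most $D$ and the best policy in $\Pi$ is $C$-covered. The number of samples is at least*

$$
c_0\,\frac{CDAH^2\,n}{\varepsilon^2\log^2D}.
$$

*(b) The instances are Block MDPs with at most 8 latent states per layer, the resets factor through the emissions, and $C_{\mathsf{push}}\le C$. The number of samples is at least $c_0\,CAn/\varepsilon^2$.*

**Theorem 3 (Concentrability is insufficient).** *For every sufficiently large $H$ there is a class with $\log|\Pi|\le H$ and a family of instances with $A=3$ in which every policy, inside or outside $\Pi$, is 3-covered. Any algorithm that is $1/4$-optimal with probability at least $3/4$ on this family needs $\Omega\big((4/3)^H/H\big)$ samples.*

We make several remarks.

- Under the hypotheses of [Li25, Theorem 8.1], Theorem 1 applies with $C=C_{\mathsf{push}}$ and $D=S$, and lowers every polynomial exponent in (1). By Theorem 2(b), the product $C_{\mathsf{push}}A\log|\Pi|/\varepsilon^2$ cannot be improved under those same hypotheses.
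- In the range of Theorem 2, and for $\log|\Pi|\ge D^2AH^2$, the minimax sample complexity is $\widetilde\Theta(CDAH^2\log|\Pi|/\varepsilon^2)$.
- Section 8.4 of [Li25] asks about low-rank MDPs and about replacing pushforward concentrability by concentrability. Theorem 1 covers both at the rate $\varepsilon^{-2}$.
- The state space in Theorem 3 is doubly exponential in $H$. The theorem rules out polynomial bounds that are independent of $|\mathcal X|$, which are the kind sought in [Li25].
- Our results are statistical. Like PLHR, the algorithm searches over $\Pi$, and we make no claim about running time.

**Key technical insights.** We keep about $D$ test policies per layer. A linear combination of their values is a candidate $Q$-function that can be evaluated at any state by rollouts. If a candidate has small Bellman residual under $\mu$, it certifies the value of a covered policy. Three further ideas give the optimal rate.

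1. *Testing at many scales.* Checking a residual to accuracy $\tau$ by nested sampling costs about $\tau^{-4}$. But a large residual is visible with few rollouts, and a small one matters only if it occurs at many states. Testing each scale separately costs $\widetilde O(\tau^{-2})$.
2. *Eliminating in large batches.* A union bound over certificates makes each round cost a factor $\Lambda=\widetilde O(DAH)$ more. We recover this factor by keeping only a $2^{-\Lambda}$ fraction of the policies in each round. Every round uses fresh data, so the adaptive choice of tests needs no union bound.
3. *Repairing one list at a time.* When the tests cannot represent a policy, we locate a layer and an action that are responsible and add a single test. Each list then has length $\widetilde O(D)$.

## 4 The Algorithm

For a large absolute constant $c$, let $L=\big\lceil c\log\big(2CDAH\log(3|\Pi|)/(\varepsilon\delta)\big)\big\rceil$, and set

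$$
\xi=e^{-L},\quad K=6DL,\quad \Lambda=2KLAH,\quad \kappa=64\sqrt L,\quad \tau=\frac{\varepsilon}{H\sqrt C},\quad \tau'=\frac{\tau}{3\kappa\sqrt A}.
$$

For $c$ large enough,

$$
3K\le e^L,\qquad \lceil\log_2(12L/\tau')\rceil\le L,\qquad 3\xi\le\tau'/\kappa.\tag{2}
$$

### 4.1 Testing the norm of a conditional mean

Suppose we can draw points $x\sim\nu$, and can draw i.i.d. observations $\omega$ at each drawn point. A *statistic* is a known function $Z(x,\omega)\in[-B,B]$. Write $\rho_Z(x)=\mathbb E[Z\mid x]$.

**Lemma 1 (Norm test).** *Let $0<t\le1\le B$, $\lambda\ge1$ and $J=\lceil\log_2(4B/t)\rceil$. There is a procedure $\mathsf{NormTest}(\nu,t,\lambda)$ that draws $O\big(B^2J^3(\lambda+\log J)/t^2\big)$ points and observations, and then accepts or rejects every statistic using this one dataset. For each fixed $Z$, with probability at least $1-e^{-\lambda}$, it accepts if $\|\rho_Z\|_\nu\le t/(64\sqrt J)$ and rejects if $\|\rho_Z\|_\nu>t$.*

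We always take $B=3L$ and $t\in\{\tau,\tau'\}$. By (2), the acceptance guarantee then applies whenever $\|\rho_Z\|_\nu\le t/\kappa$.

### 4.2 Tests, probes and certificates

A *test* at layer $h$ is a pair $(a,\pi)\in\mathcal A\times\Pi$, and its *test function* is $Q^\pi(\cdot,a)$ on $\mathcal X_h$. The algorithm keeps a list $\mathcal L_h$ of at most $K$ tests for each layer.

To *probe* $x\in\mathcal X_h$, we run each test in $\mathcal L_h$ once from $x$, playing $a$ and then following $\pi$. This gives a vector $Y$ of independent returns. Let $\mathcal N_h$ be a $(\xi/\sqrt K)$-net of the Euclidean unit ball of $\mathbb R^{\mathcal L_h}$, contained in the ball. By (2) we can take $|\mathcal N_h|\le(3\sqrt K/\xi)^K\le e^{2KL}$. For $\alpha\in\mathcal N_h$, define

$$
\widehat f_\alpha(x)=\operatorname{clip}_{[-L,L]}\langle\alpha,Y\rangle,\qquad f_\alpha(x)=\mathbb E\big[\widehat f_\alpha(x)\mid x\big].
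$$

Both are zero if the list is empty.

A function $g$ is *spanned* by $q_1,\dots,q_k$ if $\|g-\sum_j\alpha_jq_j\|_\infty\le\xi$ for some $\alpha$ with $\|\alpha\|_2\le1$.

**Lemma 2 (Spanning).** *(a) If $g:\mathcal X_h\to[0,1]$ is spanned by the test functions of $\mathcal L_h$, then $\|f_\alpha-g\|_\infty\le3\xi$ for some $\alpha\in\mathcal N_h$.*

*(b) A list in which no test function is spanned by its predecessors has length less than $K$.*

A *certificate* $\boldsymbol\alpha$ selects $\alpha_{h,a}\in\mathcal N_h$ for every $(h,a)$. There are at most $e^\Lambda$ certificates. For a policy $\pi$, a certificate $\boldsymbol\alpha$ and $x\in\mathcal X_h$, put

$$
F(x)=\sum_a\pi(a\mid x)f_{\alpha_{h,a}}(x),\qquad \rho(x)=\mathbb E^\pi\big[r_h+F(x_{h+1})\mid x_h=x\big]-F(x),
$$

with $F=0$ after layer $H$. Define $\widehat F$ in the same way from $\widehat f$. A single probe of $x$ gives $\widehat F(x)$ for all pairs $(\pi,\boldsymbol\alpha)$.

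### 4.3 The Score and Repair subroutines

**Score.** An observation at $x$ consists of a probe of $x$ and, for each action $a$, a transition $(r_a,x'_a)$ together with a probe of $x'_a$. The statistic of the pair $(\pi,\boldsymbol\alpha)$ is

$$
Z=\sum_a\pi(a\mid x)\big(r_a+\widehat F(x'_a)\big)-\widehat F(x).
$$

It lies in $[-3L,3L]$ and has conditional mean $\rho(x)$. The subroutine has three steps.

1. Run $\mathsf{NormTest}(\bar\mu,\tau,2\Lambda)$, where $\bar\mu=\frac1H\sum_h\mu_h$.
2. Probe $\lceil6L^2\Lambda/\varepsilon^2\rceil$ fresh states from $d_1$. Let $\widehat v(\pi,\boldsymbol\alpha)$ be the average of $\widehat F$ over them.
3. Return $U(\pi)=\min\{\widehat v(\pi,\boldsymbol\alpha):(\pi,\boldsymbol\alpha)\text{ is accepted}\}$, with $\min\emptyset=+\infty$.

**Repair($\pi$).** Let $\nu_h^\pi$ be the equal mixture of $\mu_h$ and the law reached from $\mu_{h-1}$ by one step of $\pi$. For $h=1$ the second component is $d_1$.

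For each $(h,a)$, run $\mathsf{NormTest}(\nu_h^\pi,\tau',3KL)$. Here an observation at $x$ is a probe together with the return $y$ of one run of $(a,\pi)$, and the statistic of $\alpha\in\mathcal N_h$ is $\widehat f_\alpha(x)-y$. At the first $(h,a)$ for which every $\alpha$ is rejected, append $(a,\pi)$ to $\mathcal L_h$ and stop.

Call $\pi$ *represented* by the current lists if for every $(h,a)$ some $\alpha\in\mathcal N_h$ satisfies $\|f_\alpha-Q^\pi(\cdot,a)\|_{\nu_h^\pi}\le\tau'$.

**Lemma 3 (Score).** *Fix the lists.*

*(a) With probability at least $1-2e^{-\Lambda}$, $U(\pi^\star)\ge V^{\pi^\star}-2\varepsilon$.*

*(b) For each represented $\pi$, with probability at least $1-2e^{-2\Lambda}$, $U(\pi)\le V^\pi+2\varepsilon$.*

Part (b) does not require $\pi$ to be covered. This is the reason for taking a minimum in the definition of $U$.

**Lemma 4 (Repair).** *Fix the lists and $\pi$. With probability at least $1-AHe^{-KL}$, either Repair appends a test whose function was not spanned by its list, or it appends nothing and $\pi$ is represented.*

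### 4.4 The main loop

> **Algorithm 1**
>
> 1. Set $\Pi_{\mathrm{act}}=\Pi$. Start with empty lists and an empty shortlist.
> 2. While $|\Pi_{\mathrm{act}}|>1$:
>    - Run Score. Let $\Pi'$ consist of the $\lceil2^{-\Lambda}|\Pi_{\mathrm{act}}|\rceil$ active policies with the largest $U$.
>    - Draw $\pi$ uniformly from $\Pi'$ and run Repair($\pi$).
>    - If no test was appended, add $\pi$ to the shortlist and set $\Pi_{\mathrm{act}}=\Pi'$.
>    - If some list has length $K$, stop and return any member of $\Pi$.
> 3. Add the last active policy to the shortlist.
> 4. Run each shortlisted policy $\lceil L/\varepsilon^2\rceil$ times from $d_1$, and return the one with the best average return.

## 5 Lower Bound Constructions

### 5.1 Hiding the state

In both constructions a state has a visible *label* and a *hidden part* $y$ in a finite set $\mathcal Y$. The dynamics and rewards depend only on the hidden part.

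We conceal $y$ with rich observations, as in [S+21, KLS25]. The learner sees the layer, the label and a tag $\Gamma(y,\iota)$. The index $\iota$ is drawn uniformly from $[R]$ whenever a state is generated. The bijection $\Gamma:\mathcal Y\times[R]\to[R|\mathcal Y|]$ is part of the instance, and we choose it uniformly at random.

Consider an algorithm that uses $T$ samples. We may assume that each of its episodes runs to layer $H$. Append an *evaluation episode* that runs the output policy from $d_1$, and put $T'=T+1$.

As long as the indices $\iota$ are distinct, the tags form a uniformly random sequence of distinct values that is independent of the hidden parts. The learner could generate such a sequence itself. With $R=100(T'H)^2$, the interaction therefore agrees, except with probability $1/100$, with a *label game* in which only layers, labels and rewards are observed.

We analyze the label game with the learner's random seed fixed. The generated states form a forest whose roots are draws from $d_1$ or $\mu$.

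### 5.2 Construction for Theorem 2

**Key ideas.** A state carries about $D$ hidden random signs and $N$ visible ones. In rare states, one hidden sign equals one visible sign. Reaching such a state takes a lucky reset and then the right action, which costs a factor $CA$. A rollout reads only one hidden sign of a given state, which costs a factor $D$. It reads that sign with amplitude about $\varepsilon/H$, and finding the matching visible sign takes $\log N$ nats of information.

**Parameters.** For part (a), let $b=\lfloor\log_2(D-3)\rfloor$ and $G=\lfloor H/(2b+4)\rfloor$. For part (b), let $b=0$ and $G=1$. In both cases let

$$
h_0=H-1-G(b+2)\ge\log_2C,\qquad p=4/C,\qquad \Delta=4\varepsilon/G,\qquad N=\lfloor e^{n/2}\rfloor.
$$

There are $h_0$ *lock layers*, then $G$ stages, and then a reward layer. Each stage has one lock layer, one *label layer* and $b$ *key layers*, in that order. An instance is indexed by

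$$
\theta=(u,j,i)\in\mathcal A^{h_0+G}\times\{0,1\}^b\times[N].
$$

**Dynamics.** The hidden part consists of a flag $\phi$, a score $w$ and, within a stage, a register $c$. Initially $\phi=1$ and $w=0$.

- At a lock layer, the flag becomes 0 unless the action equals the corresponding entry of $u$. A flag that is 0 stays 0.
- On entering a label layer, draw a uniform register $c\in\{\pm1\}^{\{0,1\}^b}$ and a uniform label $\ell\in\{\pm1\}^N$. If $\phi=1$, overwrite $\ell_i$ by $c_j$. The other layers have no label.
- At a label layer, the parity of the action is read as a sign, and $c$ is multiplied by this sign.
- At a key layer, the parity of the action selects the half of the register to keep. At the end of the stage one entry remains, and it is added to $w$.
- The only reward is $\mathrm{Ber}(1/2+\Delta w)$, at layer $H$.

**Policy class.** The policy $\pi_{u,j,i}$ plays $u$ at the lock layers, the sign $\ell_i$ at each label layer, and the key $j$ in each stage. Thus $|\Pi|\le A^HDN\le e^n$. In instance $\theta$, the policy $\pi_\theta$ attains the largest possible score, $G$.

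**Resets.** Under $\mu_h$ all components are independent. The flag is $\mathrm{Ber}(p)$, and the register and label are uniform. If $g$ stages are complete at layer $h$, the score equals $g$ with probability $1/2$ and is otherwise uniform on $\{-g,-g+2,\dots,g\}$.

**Properties.** Under $\pi_\theta$ the flag is 1, the score is $g$, and the register and label have density at most 2 with respect to the uniform law. Hence $\pi_\theta$ is covered with coefficient $4/p=C$.

Under any policy in $\Pi$, a later stage contributes a constant multiple of the current flag in expectation. Every $Q^\pi(\cdot,a)$ is therefore a linear combination of $1$, $w$, $\phi$ and the register entries. The value rank is at most $2^b+3\le D$.

In part (b), the instance is a Block MDP. Its latent state is $\phi$ at lock layers, $(\phi,c,\ell_i)$ at the label layer, and $(\phi,w)$ at the reward layer. The resets factor through the emissions, and every transition has density at most $4/p=C$ with respect to them.

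### 5.3 Construction for Theorem 3

**Key ideas.** The state has three controllable positions, and the rest of it evolves independently of the actions. This forces good coverage. Each policy carries its own hidden bit to the last layer, and that bit is likely to be erased along any path that does not follow the policy.

**Dynamics.** Let $\mathcal A=\{0,1,2\}$ and $N=\lfloor(4/3)^{H-1}\rfloor$. For $i\in[N]$ and $h\in[H]$, let $\chi_h^i:\mathcal A\to\{0,1\}$ be independent and uniform among the six nonconstant maps. For $h<H$ and $s\in\mathcal A$, let $g_h^i(s)$ be an independent uniform choice from $\{a:\chi_{h+1}^i(a)=\chi_h^i(s)\}$. Let $m$ be a fair bit. Then

$$
z_h=(\chi_h^i,\chi_{h+1}^i,g_h^i)_{i\in[N]}\quad(h<H),\qquad z_H=\big((\chi_H^i)_{i\in[N]},\,m\big)
$$

is a Markov chain. The hidden part is $(s,z_h)$ with $s\in\mathcal A$, and action $a$ leads to $(a,z_{h+1})$.

The label is $\ell_i=g_h^i(s)$ for $h<H$, and $\ell_i=\chi_H^i(s)\oplus m$ at layer $H$. The only reward is $\mathbf 1\{a_H=1\oplus m\}$. Policy $\pi_i$ always plays $\ell_i$.

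In instance $i$, the initial position is uniform on $\{s:\chi_1^i(s)=1\}$. Under $\mu_h$, the position is uniform and independent of $z_h$.

**Properties.** Call $\chi_h^i(s)$ the *$i$-th color* of a state. Policy $\pi_i$ preserves this color, so it has value 1 in instance $i$. The law of $z_h$ does not depend on the actions, so every policy is 3-covered.

## 6 Open Problem: Dependence on the Number of Latent States

**Question.** *For Block MDPs with $S$ latent states, can the leading term be made independent of $S$? That is, do $\widetilde O\big(CAH^2(\log|\Pi|+\mathrm{poly}(S,A,H))/\varepsilon^2\big)$ samples suffice?*

Theorem 2(a) does not exclude this, since its instances have exponentially many latent states in $D$. We also do not know the optimal form of the additive term $D^2AH^2$ in Theorem 1.

## 7 Deferred Proofs

### 7.1 Proof of Lemma 1

For $j=0,\dots,J-1$, put

$$
s_j=2^jt/4,\qquad p_j=\frac1{32J4^j},\qquad n_j=\left\lceil\frac{\lambda+\log J}{p_j}\right\rceil,\qquad m_j=\left\lceil\frac{8B^2}{s_j^2}\log\frac4{p_j}\right\rceil.
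$$

Note that $B/2\le s_{J-1}<B$.

At scale $j$, draw $n_j$ points and $m_j$ observations at each point. *Flag* a point if the average of $Z$ there exceeds $s_j$ in absolute value. Reject $Z$ if, at some scale $j$, more than $6p_jn_j$ points are flagged. Each scale costs $O(B^2J^2(\lambda+\log J)/t^2)$ draws.

Write $\rho=\rho_Z$. By Hoeffding's inequality, an average at scale $j$ is within $s_j/2$ of $\rho(x)$ except with probability $p_j/2$.

*Acceptance.* Suppose $\|\rho\|_\nu\le t/(64\sqrt J)$. Markov's inequality gives $\nu(|\rho|>s_j/2)\le p_j/2$, so each point is flagged with probability at most $p_j$. By the Chernoff bound, scale $j$ rejects with probability at most $2^{-6p_jn_j}\le e^{-\lambda}/J$. A union bound over the scales finishes this case.

*Rejection.* Since $|\rho|\le B\le4s_{J-1}$, we have the pointwise bound

$$
\rho^2\le\frac{t^2}4+\sum_j4^jt^2\,\mathbf 1\{|\rho|>2s_j\}.
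$$

If $\|\rho\|_\nu>t$, then some $j$ has $\nu(|\rho|>2s_j)\ge3/(4J4^j)=24p_j$. At that scale each point is flagged with probability at least $12p_j$. By the Chernoff bound, the test accepts with probability at most $e^{-12p_jn_j/8}\le e^{-\lambda}$. ∎

### 7.2 Proof of Lemma 2

(a) Let $q(x)\in[0,1]^{\mathcal L_h}$ be the vector of test functions. Rounding the coefficients to the net gives $\alpha\in\mathcal N_h$ with $|\langle\alpha,q(x)\rangle-g(x)|\le2\xi$ for all $x$.

Since $\|\alpha\|_2\le1$, Hoeffding's inequality gives $\mathbb P(|\langle\alpha,Y-q(x)\rangle|>s)\le2e^{-2s^2}$. Since $|\langle\alpha,q(x)\rangle|\le2$, clipping changes the mean by at most $\int_{L-2}^\infty2e^{-2s^2}ds\le\xi$.

(b) The test functions $q_1,q_2,\dots$ lie in a space of dimension $D'\le D$. By John's theorem, this space has a Euclidean norm with $\|q\|_\infty\le|q|\le\sqrt{D'}\|q\|_\infty$. In orthonormal coordinates, let

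$$
\Sigma_k=\xi^2I+\sum_{j<k}q_jq_j^\top,\qquad v=\Sigma_k^{-1}q_k.
$$

Then

$$
q_k=\xi^2v+\sum_{j<k}\langle q_j,v\rangle q_j,\qquad \xi^2|v|^2+\sum_{j<k}\langle q_j,v\rangle^2=q_k^\top\Sigma_k^{-1}q_k.
$$

If the last quantity is at most 1, then $q_k$ is spanned by its predecessors. Otherwise $\det\Sigma_{k+1}\ge2\det\Sigma_k$.

Suppose the list had $K$ elements. Since $\operatorname{tr}\Sigma_{K+1}\le D'(\xi^2+K)$, we would get

$$
2^K\le(1+K/\xi^2)^D\le e^{3DL}.
$$

This is false for $K=6DL$. ∎

### 7.3 Proofs of Lemmas 3 and 4

**Proof of Lemma 3.** By Hoeffding's inequality, a fixed pair $(\pi,\boldsymbol\alpha)$ satisfies $|\widehat v-\mathbb E_{d_1}F|\le\varepsilon$ except with probability $e^{-2\Lambda}$.

(a) Take a union bound over the $e^\Lambda$ certificates for $\pi^\star$. With probability at least $1-2e^{-\Lambda}$, all the estimates $\widehat v$ are $\varepsilon$-accurate and every accepted certificate has $\|\rho\|_{\bar\mu}\le\tau$. For such a certificate, telescoping, Cauchy–Schwarz and coverage give

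$$
V^{\pi^\star}-\mathbb E_{d_1}F=\sum_h\mathbb E_{d_h^{\pi^\star}}\rho\le H\Big(\frac1H\sum_h\mathbb E_{d_h^{\pi^\star}}\rho^2\Big)^{1/2}\le H\sqrt C\,\tau=\varepsilon.
$$

Hence $U(\pi^\star)\ge V^{\pi^\star}-2\varepsilon$. This also holds if no certificate is accepted.

(b) Let $\boldsymbol\alpha$ witness that $\pi$ is represented, and put $e(x)=F(x)-V^\pi(x)$. On $\mathcal X_h$, Jensen's inequality gives

$$
e(x)^2\le\sum_a\big(f_{\alpha_{h,a}}(x)-Q^\pi(x,a)\big)^2.
$$

So $e$ has norm at most $\sqrt{2A}\,\tau'$ under each of the two components of $\nu_h^\pi$.

The Bellman equation gives $\rho(x)=\mathbb E^\pi[e(x_{h+1})\mid x_h=x]-e(x)$. Therefore $\|\rho\|_{\mu_h}\le2\sqrt{2A}\,\tau'\le\tau/\kappa$ for every $h$. Also $|\mathbb E_{d_1}e|\le\sqrt{2A}\,\tau'\le\varepsilon$.

With probability at least $1-2e^{-2\Lambda}$, this certificate is accepted and has $\widehat v\le V^\pi+2\varepsilon$. ∎

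**Proof of Lemma 4.** There are at most $AHe^{2KL}$ statistics. Except with probability $AHe^{-KL}$, the conclusion of Lemma 1 holds for all of them. Assume that it does.

If $Q^\pi(\cdot,a)$ is spanned by $\mathcal L_h$, then Lemma 2(a) and (2) show that some $\alpha$ is accepted at $(h,a)$. So an appended test is not spanned.

If nothing is appended, each $(h,a)$ has an accepted $\alpha$, and this $\alpha$ satisfies $\|f_\alpha-Q^\pi(\cdot,a)\|_{\nu_h^\pi}\le\tau'$. So $\pi$ is represented. ∎

### 7.4 Proof of Theorem 1

We show that Algorithm 1 run with accuracy $\varepsilon$ loses at most $6\varepsilon$.

**Number of rounds.** At most $KH$ rounds append a test. After $k$ rounds of the other kind, there are $\lceil2^{-k\Lambda}|\Pi|\rceil$ active policies. The number of rounds is therefore at most

$$
KH+\lceil\log_2|\Pi|/\Lambda\rceil.\tag{3}
$$

**The good event.** Condition on the history before a round. Call a policy *overrated* if it is represented and $U(\pi)>V^\pi+2\varepsilon$. By Lemma 3(b), the expected number of overrated active policies is at most $2e^{-2\Lambda}|\Pi_{\mathrm{act}}|$. Since $|\Pi'|\ge2^{-\Lambda}|\Pi_{\mathrm{act}}|$, the policy drawn from $\Pi'$ is overrated with probability at most $2e^{-\Lambda}$.

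Combine this with Lemmas 3(a) and 4, and with Hoeffding's inequality for Step 4. Each failure probability is $O(AHe^{-L})$. By (3) and the choice of $L$, the following all hold with probability at least $1-\delta$.

- In every round, $U(\pi^\star)\ge V^{\pi^\star}-2\varepsilon$ and the drawn policy is not overrated.
- Every call to Repair behaves as in Lemma 4.
- Every average in Step 4 is $\varepsilon$-accurate.

**Correctness.** On this event, Lemma 2(b) shows that no list reaches length $K$.

If $\pi^\star$ is never eliminated, it enters the shortlist in Step 3. Otherwise, consider the round that eliminates it. No test was appended in that round, so the drawn policy $\pi$ is represented and is shortlisted. Since $\pi\in\Pi'$ and $\pi^\star\notin\Pi'$,

$$
V^\pi+2\varepsilon\ge U(\pi)\ge U(\pi^\star)\ge V^{\pi^\star}-2\varepsilon.
$$

Step 4 loses at most another $2\varepsilon$.

**Sample complexity.** Score draws $\widetilde O(\Lambda/\tau^2)$ observations, each costing $O(AK)$ samples. Repair runs at most $AH$ norm tests. Each draws $\widetilde O(K/\tau'^2)=\widetilde O(KA/\tau^2)$ observations costing $O(K)$ samples. So a round costs $\widetilde O(\Lambda AK/\tau^2)$ samples, and this also covers the evaluation of one shortlisted policy. Multiplying by (3) gives

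$$
\widetilde O\Big(\frac{AK}{\tau^2}\big(\log|\Pi|+KH\Lambda\big)\Big)=\widetilde O\Big(\frac{CDAH^2}{\varepsilon^2}\big(\log|\Pi|+D^2AH^2\big)\Big).\qquad∎
$$

### 7.5 Proof of Theorem 2

Suppose that

$$
T'\le c_2\,CA2^bG^2\log N/\varepsilon^2\tag{4}
$$

for a small absolute constant $c_2$. We show that the algorithm fails with probability greater than $1/4$ when $\theta$ is uniform. Both parts of the theorem follow by substituting the values of $b$, $G$ and $N$.

**Notation.** Index the generated states by (episode, layer) pairs. This gives $T'H$ *slots*, and unused slots receive unobserved uniform labels. Let $X^i\in\{\pm1\}^{T'H}$ list coordinate $i$ of the labels in all slots. Draw in advance a vector $\Phi$ of $\mathrm{Ber}(p)$ flags, one per episode, to be used when an episode starts from $\mu$.

The *transcript* $\mathcal T$ records, for each episode, the starting distribution or slot, the actions and the reward. It omits the labels. Its entropy is at most

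$$
\beta=T'\big(\log(T'H+H+1)+H\log A+\log2\big).
$$

Let $\mathbb P_0$ be the *null* experiment, in which labels are never overwritten. Under $\mathbb P_0$, the flags $\Phi$ are independent of the transcript and the labels.

Fix $(u,j)$. Call a slot *hot* if it lies in a label layer, was entered by a transition, and has flag 1 when the locks are $u$. The hot set $\mathcal H$ is a function of $(\mathcal T,\Phi,u)$. Whether a slot is hot is decided before its register and label are drawn.

In the null experiment, define $\widetilde X_v=c_j(v)$ for hot slots $v$, where $c(v)$ is the register as first drawn. For the other slots, let $\widetilde X_v$ be a fresh sign. Then $\widetilde X$ is uniform and independent of $\Phi$. Put

$$
W(x)=2^{T'H}\,\mathbb P_0(\widetilde X=x\mid\mathcal T,\Phi),\qquad I_{u,j}=\mathbb E_0\log W(\widetilde X)=I(\widetilde X;\mathcal T\mid\Phi).
$$

**Step 1: The likelihood ratio.** The density of instance $\theta=(u,j,i)$ with respect to $\mathbb P_0$ is $\prod_{v\in\mathcal H}\big(1+X^i_vc_j(v)\big)$.

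Under $\mathbb P_0$, labels and registers are independent given $(\mathcal T,\Phi)$. Indeed, the probability of a transcript is a product of two factors. The first says that the learner's choices are consistent with the labels and rewards. The second is the probability of the rewards given the choices and the hidden variables.

Averaging the density over the registers now gives, for every event $E$ determined by $\mathcal T$,

$$
\mathbb P_\theta(E)=\mathbb E_0\big[\mathbf 1_E\,W(X^i)\big].\tag{5}
$$

**Step 2: Rewards reveal little about the hot entries.** We can run the null experiment by drawing $\widetilde X$ in advance and substituting $\widetilde X_v$ for $c_j(v)$ whenever a hot slot is created. Let $\Omega$ collect all the other pre-drawn labels, registers, reset scores and flags. It is independent of $\widetilde X$, so $I_{u,j}\le I(\widetilde X;\mathcal T\mid\Omega)$. Given $\Omega$, the transcript is determined by the rewards.

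Consider the path in the forest from the root to the last state of episode $t$. Let $k_t$ count the hot slots on this path in whose stage the key $j$ was played.

Compare the reward of episode $t$ with a reference reward in which these $k_t$ terms are deleted from the score. The reference law depends only on $\Omega$ and the earlier rewards. Both means lie in $[1/4,3/4]$, and they differ by at most $\Delta k_t$. Mutual information is at most the average divergence to any reference law, so the chain rule gives

$$
I_{u,j}\le6\Delta^2\sum_{t=1}^{T'}\mathbb E_0k_t^2.
$$

Now draw $(u,j)$ uniformly. Under $\mathbb P_0$, the triple $(u,j,\Phi)$ is independent of $\mathcal T$. Fix $\mathcal T$ and consider the $g$-th label slot on the path, not counting the root. If the root came from $\mu$, this slot is hot with probability at most $pA^{-g}$. If the root came from $d_1$, the probability is $A^{-h_0-g}\le pA^{-g}$. Independently, the key played in its stage equals $j$ with probability $2^{-b}$.

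For indicators $B_g$ we have $(\sum_gB_g)^2\le\sum_g(2g-1)B_g$. Since $\sum_{g\ge1}(2g-1)A^{-g}\le6/A$, it follows that

$$
\bar I:=\mathbb E_{u,j}I_{u,j}\le\frac{36\,T'\Delta^2p}{A2^b}\le2304\,c_2\log N.\tag{6}
$$

**Step 3: The learner cannot exploit most label coordinates.** Let $X^\circ$ be uniform and independent of everything else. Let $\delta_i$ be the total variation distance between $(\mathcal T,\Phi,X^i)$ and $(\mathcal T,\Phi,X^\circ)$ under $\mathbb P_0$.

The $X^i$ are independent, so $\sum_iI(X^i;\mathcal T)\le\beta$. By Pinsker's inequality, $\frac1N\sum_i\delta_i\le\sqrt{\beta/N}$.

Truncating (5) at $N^{1/4}$ gives

$$
\begin{aligned}
\mathbb P_\theta(E)&\ge\mathbb E_0\Big[\mathbf 1_E\,W(X^\circ)\,\mathbf 1\{W(X^\circ)\le N^{1/4}\}\Big]-N^{1/4}\delta_i\\
&=\mathbb P_0\big(E,\ W(\widetilde X)\le N^{1/4}\big)-N^{1/4}\delta_i.
\end{aligned}
$$

The negative part of $\log W(\widetilde X)$ has mean at most $\sup_{s>0}s\log(1/s)\le1$. By Markov's inequality,

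$$
\mathbb P_0\big(W(\widetilde X)>N^{1/4}\big)\le\frac{4(I_{u,j}+1)}{\log N}.
$$

Let $E_u$ be the event that the evaluation episode matches $u$ in the first $h_0$ layers. Apply the bound above to its complement and average over $\theta$:

$$
\mathbb E_\theta\,\mathbb P_\theta(E_u)\le A^{-h_0}+\frac{4(\bar I+1)}{\log N}+\frac{\sqrt\beta}{N^{1/4}}\le\frac18+\frac1{10}.
$$

The last inequality holds for small $c_2$ and large $c_1$. It uses (6) and the bound $\beta\le(CDAH\log N/\varepsilon)^{O(1)}$, which follows from (4).

**Step 4: Conclusion.** Outside $E_u$, the evaluation episode loses its flag before the first stage. Its registers are then independent of everything it sees, so its score has conditional mean zero. Allowing for the coupling of Section 5.1, the expected score of the output policy is at most $G(1/8+1/10+2/100)<G/4$.

An $\varepsilon$-optimal policy has expected score at least $3G/4$, and every policy has expected score at least $-G$. Success with probability $3/4$ would give expected score at least $5G/16$, a contradiction. ∎

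### 7.6 Proof of Theorem 3

**The color process.** Consider a state before layer $H$ whose $i$-th color is $c$. Each possible pair $(\ell_i,\chi_{h+1}^i)$ has probability $1/6$ if $\chi_{h+1}^i$ takes the value $c$ once, and $1/12$ if it takes it twice. We can therefore generate the label and the children's colors as follows, independently for each $i$.

Draw $\ell_i$ uniformly from $\mathcal A$, and draw a hidden fair coin. Action $\ell_i$ leads to color $c$. On heads, both other actions lead to color $1-c$. On tails, they lead to colors 0 and 1 in random order.

Call an edge of the forest *$i$-open* if its action is $\ell_i$ or the coin is heads. Each action is $i$-open with probability $2/3$. Across any other edge, the child's color does not depend on the parent's.

**Coupling.** Let the null experiment have $d_1=\mu_1$. Couple it with instance $i$ by using the same randomness, except that roots drawn from $d_1$ have $i$-th color 1 in instance $i$. Labels before layer $H$ do not depend on colors. So the two interactions agree unless, in the null run, an $i$-open path joins layer 1 to layer $H$.

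**Few indices have an open path.** For a state $v$ descended from a layer-1 root, let $k(v)$ count the indices $i$ for which the path to $v$ is $i$-open. The labels and coins at $v$ are fresh when $v$ is created. So for each action, the count for a child is $\mathrm{Bin}(k(v),2/3)$.

By Hoeffding's inequality, a $\mathrm{Bin}(k,2/3)$ variable exceeds $\frac34k+t$ with probability at most

$$
\exp\big(-2(k/12+t)^2/k\big)\le e^{-2t/3}.
$$

Take $t=\frac32\log(300T'H)$ and a union bound over all states and actions. With probability at least $99/100$, each of the at most $T'$ such states in layer $H$ has

$$
k(v)\le(3/4)^{H-1}N+4t\le1+4t.
$$

For uniform $i$, the coupling therefore fails with probability at most $T'(1+4t)/N+1/100$. This is at most $1/20$ when $T'\le c_3N/H$, for a small absolute constant $c_3$.

**Conclusion.** In the null evaluation episode, the final colors are uniform given all earlier observations. The final label is then independent of $m$, so the expected reward is at most $1/2$.

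Averaged over instances, the output policy thus has value at most $1/2+1/20+1/100<9/16$. An algorithm that is $1/4$-optimal with probability $3/4$ has expected value at least $9/16$. ∎

## 8 Bibliographical Remarks

**Agnostic policy learning.** The closest work is [Li25, Chapter 8] and [KLS25], which introduced hybrid resets. The use of test policies to compare states, and of failed checks to trigger refitting, comes from PLHR. We do not construct its policy emulator. Li [Li26] treats exploratory resets without a local simulator, where the cost is $\exp(\Theta(\sqrt H))$ under policy realizability and constant pushforward concentrability. Purely online access is studied in [S+21] for low-rank MDPs, and in [L+26] through the spanning capacity.

**Tests and certificates.** Describing a state by the outcomes of a few tests, and enlarging the test set on a counterexample, goes back to automata learning [Ang87] and predictive state representations [LSS01]. Liu and Moitra [LM24] and Golowich, Liu and Shetty [GLS25] control error amplification when learning low-rank sequence models from queries. Our bounded certificates are closest to the feasibility programs of [GLS25]. Mhammedi, Foster and Rakhlin [MFR24] use a local simulator to estimate squared Bellman residuals for a given value class. Lemma 2(b) is the standard elliptical potential argument [APS11]. Lemma 1 adapts Levin's work investment strategy (see [Gol14]), and the main loop is related to median elimination [EMM06].

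**Lower bounds.** Locks with rich observations appear in [S+21, KLS25]. The truncation of an information density in Section 7.5 is a device from channel resolvability [HV93]. The instance of Theorem 3 uses exogenous noise in the spirit of [E+22], and its analysis uses the percolation view of broadcasting on trees [EKPS00].
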